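\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\def\real{\mathbb{R}}
\def\E{\mathbb{E}}
\def\X{\mathcal{X}}
\def\H{\mathcal{H}}
\def\M{\mathcal{M}}
\def\fhat{\hat f}
\def\eps{\varepsilon}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Partitioning in Kernel Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the estimator of Tandon, Si, Ravikumar and Dhillon, which fits Kernel Ridge Regression (KRR) separately on the $m$ cells of a partition. Their minimax rates rest on assumptions that, as we show, can hold only for bounded $m$. We replace these by a necessary and sufficient condition. For every bounded kernel, design and partition, we determine up to constants the minimax risk of methods that fit the cells separately, and attain it by partitioned KRR with a reweighted kernel. For Sobolev kernels of order $s$ on $[0,1]^d$, we evaluate this risk for every design and every geometrically regular partition: with $m\le n$ balanced cells, it has the order of the unrestricted minimax risk plus $m/n$. Adding a polynomial trend in each cell gives the rate $n^{-2s/(2s+d)}$ with $n^{d/(2s+d)}$ cells, the largest possible order, without knowledge of the design. Finally, we find the exact rate of the unmodified estimator for half-integer Mat\'ern kernels on a grid. It is minimax optimal if and only if $m=O(n^{1/(2s+d)})$.
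\end{abstract}

\section{Introduction}

Solving KRR directly on $n$ samples takes $O(n^3)$ time. A common remedy is to cut the input space into $m$ cells, fit one estimate per cell, and answer each query with the estimate of its own cell. With balanced cells the cost falls to $O(n^3/m^2)$. The statistical question is which partitions, and how many cells, leave the error unchanged in order.

Tandon, Si, Ravikumar and Dhillon \cite{tandon} studied this question for general kernels. Their Theorems 1--3 give minimax rates under two main assumptions. One bounds the moments of the local eigenfunctions. The other requires a \emph{goodness measure} $g(\lambda)$, a ratio of local to global effective dimensions, to be bounded, and is supported by experiments. These assumptions are more restrictive than they appear. The first forces $m=O(1)$, and for polynomial spectra the second forces some cell to have constant probability (Proposition \ref{prop:old}). So the theorems do not reach the regime where partitioning changes the order of the running time.

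We obtain matching upper and lower bounds in that regime.
\begin{enumerate}
\item For every bounded kernel, design and partition, a spectral quantity $\Gamma_C$ gives the minimax risk of cellwise methods up to constants (Theorem \ref{thm:general}). This yields a goodness measure whose boundedness is necessary as well as sufficient.
\item For Sobolev kernels, goodness can be proved. Under an arbitrary design, each cell of a regular partition costs $O(1/n)$, and this is sharp (Theorem \ref{thm:sobolev}). KRR with a local polynomial trend satisfies the usual oracle inequality of undivided KRR, up to constants and this cost (Theorem \ref{thm:oracle}).
\item For half-integer Mat\'ern kernels on a grid, the optimally tuned estimator of \cite{tandon} has worst-case error of exact order
\[
\frac1n\max\left\{n^{\frac d{2s+d}},\ (mn)^{\frac d{2s+d+1}},\ m\right\}
\]
(Theorem \ref{thm:plain}). It therefore tolerates polynomially many cells. For $d\ge2$, however, a bias along the cell boundaries makes it fail much earlier than the best cellwise method.
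\end{enumerate}

\subsection{Related Work}

Random splitting followed by averaging is analyzed in \cite{zdw}. For spatial partitions, \cite{meister,hamm} obtain nearly optimal rates using Gaussian kernels of shrinking bandwidth.

Three papers are closest to ours. M\"ucke \cite{mucke} removes the eigenfunction assumption of \cite{tandon}. She imposes source conditions on each cell and retains an assumption relating local and global effective dimensions. Carratino et al.\ \cite{park} bound the ratio of these dimensions, in fixed design, by $1+\kappa^2\cos^2\theta/\lambda$, where $\theta$ is the least angle between the local subspaces. For a continuous kernel, $\cos\theta$ is close to one once two cells contain nearby points; our Lemma \ref{lem:spectra} needs no angle. Szab\'o, Hadji and van der Vaart \cite{szabo} prove optimal contraction rates for spatially distributed Gaussian processes. Their Mat\'ern result concerns a $\beta$-H\"older function, a fixed design, and $m=o(n^{1/(2\beta+1)}/\log n)$ equal intervals in dimension one. All three give sufficient conditions. We know of no earlier characterization of the cellwise minimax risk, or of the boundary threshold in Theorem \ref{thm:plain}.

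Several of our tools have known origins. Maximization over prior covariances goes back to Pinsker \cite{pinsker}, and was developed for undivided random designs in \cite{pathak}. Lemma \ref{lem:decomp} is a leave-one-out argument in the style of \cite{zhang03,mourtada}. Spectral bounds for Sobolev embeddings that are uniform in the measure are due to Birman and Solomyak \cite{birman}. A lightly penalized polynomial trend is standard in kriging, and appears in the integrated Brownian motion prior of \cite{szabo}. Boundary bias is classical for smoothing splines \cite{rice}. Our upper bound on it adapts the variational method of Savar\'e \cite{savare}.

Section \ref{sec:prelim} fixes notation and Section \ref{sec:dc} defines the estimator. Section \ref{sec:general} treats general kernels, and Section \ref{sec:specific} treats Sobolev and Mat\'ern kernels. The proofs are collected in the appendix.

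\section{Preliminaries and Problem Setup}\label{sec:prelim}

\textbf{Kernel and model.} Let $K$ be a measurable kernel on $\X$ with separable reproducing kernel Hilbert space (RKHS) $\H$ and feature map $\phi_x=K(x,\cdot)$. We assume $K(x,x)\le\kappa^2$ throughout. We observe $n$ independent copies of $(x,y)$, where $x\sim P$ and
\[
y=f^*(x)+\eta,\qquad \E[\eta\mid x]=0,\qquad \E[\eta^2\mid x]\le\sigma^2,\qquad f^*\in L_2(P).
\]
We call $P$ the design and write $\eps=\sigma^2/n>0$. In minimax risks and lower bounds, $\eta$ is $N(0,\sigma^2)$ and independent of $x$. The error of an estimator is $\Err(\fhat)=\|\fhat-f^*\|_{L_2(P)}^2$.

\medskip\noindent
\textbf{Partition-specific notation.} As in \cite{tandon}, $C=\{C_1,\dots,C_m\}$ is a fixed measurable partition of $\X$, and $p_i=P(C_i)$. Let $J_i:\H\to L_2(C_i,P)$ be restriction, with $P$ not renormalized. Put
\[
\Sigma_i=J_i^*J_i,\qquad T_i=J_iJ_i^*,\qquad \Sigma=\sum_i\Sigma_i=\E[\phi_x\otimes\phi_x].
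\]
Thus $T_i$ is the integral operator of $K$ on $C_i$, and has the same nonzero eigenvalues as $\Sigma_i$. The effective dimensions are
\[
S_i(\lambda)=\Tr\Sigma_i(\Sigma_i+\lambda)^{-1},\qquad S(\lambda)=\Tr\Sigma(\Sigma+\lambda)^{-1}.
\]
The eigenvalues of $\Sigma$ are $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_1>0$, and $N(\lambda)$ counts those exceeding $\lambda$. Cells of probability zero contribute zero to all spectral sums.

\medskip\noindent
\textbf{Minimax risks.} An estimator is \emph{cellwise} if its restriction to $C_i$ uses only the responses $y_j$ with $x_j\in C_i$. It may use all covariates, and may know $P$, $\sigma$ and the radius $R>0$ below. Define
\[
\M_C=\inf_{\fhat\text{ cellwise}}\ \sup_{\|f^*\|_\H\le R}\E\Err(\fhat).
\]
For the partition with one cell this is the ordinary minimax risk, denoted $\M$.

\section{The $DC$-estimator: $\fhat_C$}\label{sec:dc}

Given kernels $K_i$ with RKHSs $\H_i$, and penalties $\tau_i>0$, the divide-and-conquer estimator is
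\begin{equation}\label{eq:dc}
\fhat_C=\fhat_i\ \text{ on }C_i,\qquad
\fhat_i=\argmin_{f\in\H_i}\sum_{j:\,x_j\in C_i}(y_j-f(x_j))^2+\tau_i\|f\|_{\H_i}^2.
\end{equation}
A cell without data predicts zero. The estimator of \cite{tandon} has $K_i=K$ and $\tau_i=n_i\lambda$, where $n_i$ is the number of samples in $C_i$. Each theorem below specifies its choice of $K_i$ and $\tau_i$.

\section{Generalization Error of $\fhat_C$}\label{sec:general}

We first reduce the error to two population quantities.

\begin{definition}
With $T_i$ the integral operator of the kernel $K_i$ in use, let
\[
\Bias_i(f,\lambda)=\|\lambda(T_i+\lambda)^{-1}f\|_{L_2(C_i,P)}^2,\qquad
\Var_i(\lambda)=\Tr T_i^2(T_i+\lambda)^{-2}.
\]
\end{definition}

\begin{lemma}[Error Decomposition]\label{lem:decomp}
Suppose the $\tau_i$ are deterministic and $K_i(x,x)\le\beta\tau_i$ on $C_i$ for all $i$. For $f^*\in L_2(P)$, put $\mathcal R=\sum_i[\Bias_i(f^*,\tau_i/n)+\eps\Var_i(\tau_i/n)]$. Then
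\[
\E\Err(\fhat_C)\le(1+\beta)^2(1+\sqrt\beta/2)^2\,\mathcal R.
\]
If $\beta\le1$ and $\E[\eta^2\mid x]=\sigma^2$, then also $\E\Err(\fhat_C)\ge\mathcal R/16$.
\end{lemma}

\subsection{Assumptions}

Let $(\lambda^i_j,v^i_j)$ be the eigenpairs of $\Sigma_i$ with $\lambda_j^i>0$. Assumptions 1 and 3 of \cite{tandon} require, for constants $k\ge2$ and $a_1$,
\begin{equation}\label{eq:old}
\E\left[\left(v^i_j(x)^2\,\mathbf 1_{C_i}(x)/\lambda^i_j\right)^{2k}\right]\le a_1^k,
\qquad
g(\lambda):=\frac{\sum_iS_i(\lambda p_i)}{S(\lambda)}=O(1).
\end{equation}

\begin{proposition}\label{prop:old}
Under the first condition in \eqref{eq:old}, at most $a_1^{2/3}$ cells have $\Sigma_i\ne0$. If $\lambda_j\asymp j^{-v}$ with $v>1$, then every partition has $g(\lambda)\gtrsim(\max_ip_i)^{-1/v}$ for $0<\lambda\le1$.
\end{proposition}

We use neither condition. Instead we measure local effective dimensions under the least favorable reweighting of the kernel. Let $\mathcal Q$ be the set of operators $Q\succeq0$ on $\H$ with $\Tr Q\le R^2$. The kernel $K_Q(x,x')=\ip{\phi_x}{Q\phi_{x'}}_\H$ has integral operator $T_i^Q=J_iQJ_i^*$ on $C_i$.

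\begin{definition}[Goodness of Partition]
Let
\begin{equation}\label{eq:gamma}
\Gamma_C=\max_{Q\in\mathcal Q}\ \eps\sum_{i=1}^m\Tr T_i^Q(T_i^Q+\eps)^{-1}.
\end{equation}
Let $\Gamma$ be its value for the partition with one cell, and let $g^\star=\Gamma_C/\Gamma$.
\end{definition}

\subsection{Matching Upper and Lower Bounds}

\begin{theorem}[General Kernels]\label{thm:general}
Let $a=\max\{1,\kappa^2R^2/\sigma^2\}$, and let $Q$ maximize \eqref{eq:gamma} with $a\eps$ in place of $\eps$. Use $K_i=K_Q$ and $\tau_i=a\sigma^2$ in \eqref{eq:dc}. Then, for every $n$, design and partition,
\[
\pi^{-2}\,\Gamma_C\ \le\ \M_C\ \le\ \sup_{\|f^*\|_\H\le R}\E\Err(\fhat_C)\ \le\ 9a\,\Gamma_C .
\]
In particular, $\M_C/\M$ is within a factor $9\pi^2a$ of $g^\star$. Moreover, for every $\lambda>0$,
\begin{equation}\label{eq:recover}
\Gamma_C\le\frac{\lambda R^2}4+\frac{\sigma^2}n\,g(\lambda)S(\lambda).
\end{equation}
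\end{theorem}

For fixed $\kappa,R,\sigma$, a sequence of partitions thus admits a rate-optimal cellwise estimator if and only if $g^\star=O(1)$. The right side of \eqref{eq:recover} consists of the leading terms of \cite[Theorems 1--3]{tandon}. Their remainder term and their restrictions on $m$ and $p_i$ are absent. Two qualifications apply: we need a bounded kernel, which \cite{tandon} does not require, and $Q$ depends on $P$. Section \ref{sec:oracle} gives an estimator for Sobolev kernels that does not use $P$.

Eigenvalue decay alone cannot guarantee that good partitions exist.

\begin{proposition}\label{prop:nogo}
Let $v>1$ and $R=\sigma=1$. There are a bounded kernel and a design with $\lambda_j=j^{-v}$, and hence $\M\lesssim n^{-v/(v+1)}$, with the following property. For large $n$, every partition into $m\le\sqrt n$ cells of equal probability has $\M_C\gtrsim(m/n)^{v/(v+1)}$.
\end{proposition}

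\section{Bounds under Specific Cases}\label{sec:specific}

From now on $\X\subseteq[0,1]^d$ is a Borel set, and $K$ is a \emph{Sobolev kernel}: it is defined on $\real^d$, and $\H=H^s(\real^d)$ with an equivalent norm, where $s>d/2$. This includes all Mat\'ern kernels. Unless stated otherwise, implied constants depend only on $K$. In particular they do not depend on $P$, which may be singular or have atoms. All cubes are axis-parallel.

\begin{definition}
A partition is \emph{$\Delta$-regular} if each $C_i$ is nonempty and lies in a closed cube with center $c_i$ and side $r_i\in(0,1]$, and, for each $r>0$, every closed cube of side $r$ meets at most $\Delta$ cells with $r_i\ge r$.
\end{definition}

This is a version of the low-density condition of computational geometry \cite{deberg}. It does not involve $P$, and allows cells of very different sizes.

\begin{proposition}\label{prop:regular}
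Partitions of $[0,1]^d$ into convex cells of bounded aspect ratio are $O(1)$-regular. So are Voronoi partitions of $\X$ generated by maximal $r$-separated subsets. For every atomless $P$ and every $m$, there is an $O(1)$-regular partition with all $p_i=1/m$. The constants depend only on $d$ and, in the first case, the aspect ratio.
\end{proposition}

\subsection{$f^*\in\H$: the minimax risk under any design}

\begin{lemma}[Local Spectra]\label{lem:spectra}
For a $\Delta$-regular partition and any $\lambda>0$,
\[
\sum_iS_i(\lambda)\lesssim\Delta S(\lambda)+m,\qquad S(\lambda)\lesssim1+\lambda^{-d/(2s)}.
\]
Also, for any set $\mathcal I$ of cells, there are orthogonal projections $W_i$ on $L_2(C_i,P)$ such that
\[
\sum_{i\in\mathcal I}\rank W_i\lesssim\Delta N(\lambda)+|\mathcal I|,\qquad
\sum_{i\in\mathcal I}\|(I-W_i)J_if\|^2\lesssim\Delta\lambda\|f\|_\H^2\quad(f\in\H).
\]
\end{lemma}

\begin{theorem}[Sobolev Kernels]\label{thm:sobolev}
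For every design and every $\Delta$-regular partition,
\[
\Gamma+\Lambda\ \lesssim\ \Gamma_C\ \lesssim\ \Delta\Gamma+\Lambda,\qquad
\text{where }\Lambda=\sum_{i=1}^m\min\{R^2p_i,\sigma^2/n\}.
\]
Consequently, with constants depending also on $\Delta,R,\sigma$,
\[
\M_C\asymp\M+\sum_{i=1}^m\min\{p_i,1/n\}.
\]
\end{theorem}

A regular partition with $p_i\asymp1/m$ therefore preserves the minimax rate if and only if $m=O(n\M)$. By Proposition \ref{prop:regular}, such partitions exist for every atomless design. The lower bound does not use regularity, so no other balanced partition allows more cells.

\subsection{$f^*\in L_2(P)$: an oracle inequality}\label{sec:oracle}

Let $q=\lfloor s\rfloor$. After a polynomial is removed in each cell, the local norms of a function add up to at most its global norm, up to a constant.

\begin{lemma}[Local Norms]\label{lem:norms}
For a $\Delta$-regular partition and $f\in\H$, there are $f_i\in\H$ and polynomials $\pi_i$ of degree at most $q$ such that $f=f_i+\pi_i$ on $C_i$ and
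\[
\sum_i\|f_i\|_\H^2\lesssim\Delta\|f\|_\H^2,\qquad r_i^{|\alpha|}|\partial^\alpha\pi_i(c_i)|\lesssim\|f\|_\infty\quad(|\alpha|\le q).
\]
For the grid of $m$ congruent cubes, also $\sum_i|\partial^\alpha\pi_i(c_i)|^2\lesssim m\|f\|_\H^2$.
\end{lemma}

\begin{theorem}[Local Trends]\label{thm:oracle}
Let $\lambda\ge\kappa^2/n$, and use
\[
\tau_i=n\lambda,\qquad K_i(x,x')=K(x,x')+n\lambda\left(1+\frac{(x-c_i)^\top(x'-c_i)}{r_i^2}\right)^q
\]
in \eqref{eq:dc}. For every design, every $\Delta$-regular partition, every $f^*\in L_2(P)$ and every $f\in\H$,
\[
\E\Err(\fhat_C)\lesssim\|f^*-f\|_{L_2(P)}^2+\Delta\left(\lambda\|f\|_\H^2+\frac{\sigma^2S(\lambda)}n\right)+\left(\sigma^2+\|f\|_\infty^2\right)\frac mn .
\]
\end{theorem}

Take $f^*\in\H$ and $\Delta=O(1)$. If $\lambda_j\lesssim j^{-v}$ with $v>1$, then $\lambda\asymp n^{-v/(v+1)}$ gives the rate $n^{-v/(v+1)}$ of \cite[Theorem 2]{tandon} for all $m\lesssim n^{1/(v+1)}$. By Lemma \ref{lem:spectra}, every design gets the rate $n^{-2s/(2s+d)}$ for $m\lesssim n^{d/(2s+d)}$. For balanced cells, Theorem \ref{thm:sobolev} shows that neither range can be enlarged.

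\subsection{The unmodified estimator}\label{sec:plain}

We now remove the trend. Let $K(x,x')=K(x-x')$ have Fourier transform $(1+|\omega|^2)^{-s}$, where $s=k+(d+1)/2$ for an integer $k\ge0$. This is the Mat\'ern kernel of smoothness $k+1/2$. Let $P$ have a density between $1/b$ and $b$ on $\X=[0,1]^d$, and let $C$ be the grid of $m=r^{-d}$ cubes of side $r$. Constants may now depend on $b,R,\sigma$ as well.

\begin{lemma}[Boundary Bias]\label{lem:boundary}
Let $K_i=K$ and $0<h\le r/3$. Then $\Bias_i((x-c_i)^\alpha,h^{2s})\lesssim h^{2s+1}$ for $|\alpha|\le q$. The reverse bound holds for $\alpha=(k+1,0,\dots,0)$.
\end{lemma}

So a fixed smooth target can incur a bias of order $h^{2s+1}$ in each cell, regardless of the cell's size in this range.

\begin{theorem}[Mat\'ern Kernels]\label{thm:plain}
Let $\fhat_C$ be the estimator of \cite{tandon}, with $K_i=K$ and $\tau_i=n_i\lambda$. For large $n$, uniformly in $m\le n^{d/(2s)}$,
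\[
\inf_{\lambda>0}\ \sup_{\|f^*\|_\H\le R}\E\Err(\fhat_C)\ \asymp\ \frac1n\max\left\{n^{\frac d{2s+d}},\ (mn)^{\frac d{2s+d+1}},\ m\right\}.
\]
In particular, it attains the minimax rate $n^{-2s/(2s+d)}$ if and only if $m=O(n^{1/(2s+d)})$.
\end{theorem}

For example, the Laplace kernel in dimension three has minimax rate $n^{-4/7}$. The unmodified estimator keeps this rate up to $n^{1/7}$ cells, and the estimator of Theorem \ref{thm:oracle} keeps it up to $n^{3/7}$ cells. The two thresholds agree only when $d=1$.

\section{Conclusion}

We have characterized the statistical cost of a partition for every bounded kernel, and evaluated it for Sobolev kernels under arbitrary designs. For the usual Mat\'ern kernels in dimension at least two, the original $DC$-estimator pays a further cost at the cell boundaries, which a local polynomial trend removes. We have not shown how to learn the operator $Q$ of Theorem \ref{thm:general} from data. The exact rate of the unmodified estimator for other smoothness orders and cell shapes also remains open.

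\begin{thebibliography}{99}\small
\bibitem{birman} M. Birman and M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sbornik}, 73, 1967.
\bibitem{park} L. Carratino, S. Vigogna, D. Calandriello and L. Rosasco. ParK: Sound and efficient kernel ridge regression by feature space partitions. \emph{NeurIPS}, 2021.
\bibitem{deberg} M. de Berg, A. F. van der Stappen, J. Vleugels and M. Katz. Realistic input models for geometric algorithms. \emph{Algorithmica}, 34, 2002.
\bibitem{gill} R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.
\bibitem{hamm} T. Hamm and I. Steinwart. Intrinsic dimension adaptive partitioning for kernel methods. arXiv:2107.07750.
\bibitem{meister} M. Meister and I. Steinwart. Optimal learning rates for localized SVMs. \emph{JMLR}, 17, 2016.
\bibitem{meyer} Y. Meyer. \emph{Wavelets and Operators}. Cambridge University Press, 1992.
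\bibitem{mourtada} J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. \emph{Comptes Rendus Math\'ematique}, 360, 2022.
\bibitem{mucke} N. M\"ucke. Reducing training time by efficient localized kernel regression. \emph{AISTATS}, 2019.
\bibitem{pathak} R. Pathak, M. Wainwright and L. Xiao. Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints. \emph{Ann. Statist.}, 52, 2024.
\bibitem{pinsker} M. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.}, 16, 1980.
\bibitem{rice} J. Rice and M. Rosenblatt. Smoothing splines: regression, derivatives and deconvolution. \emph{Ann. Statist.}, 11, 1983.
\bibitem{savare} G. Savar\'e. Regularity results for elliptic equations in Lipschitz domains. \emph{J. Funct. Anal.}, 152, 1998.
\bibitem{szabo} B. Szab\'o, A. Hadji and A. van der Vaart. Adaptation using spatially distributed Gaussian processes. arXiv:2312.14130.
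\bibitem{tandon} R. Tandon, S. Si, P. Ravikumar and I. Dhillon. Kernel ridge regression via partitioning. arXiv:1608.01976, 2016.
\bibitem{vantrees} H. Van Trees. \emph{Detection, Estimation, and Modulation Theory, Part I}. Wiley, 1968.
\bibitem{zhang03} T. Zhang. Leave-one-out bounds for kernel methods. \emph{Neural Computation}, 15, 2003.
\bibitem{zdw} Y. Zhang, J. Duchi and M. Wainwright. Divide and conquer kernel ridge regression: A distributed algorithm with minimax optimal rates. \emph{JMLR}, 16, 2015.
\end{thebibliography}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:decomp}}

The estimator is KRR with penalty $1$ for the kernel $\sum_i\mathbf 1_{C_i}(x)\mathbf 1_{C_i}(x')K_i(x,x')/\tau_i$. In this proof only, $\phi$, $\H$ and $\Sigma$ refer to that kernel, so $\|\phi_x\|_\H^2\le\beta$. Write $M_l=\sum_{j=1}^l\phi_{x_j}\otimes\phi_{x_j}$.

\medskip\noindent
\textbf{Noiseless error.} Fix $f\in L_2(P)$. Let $f_\circ\in\H$ minimize $n\|f-f_\circ\|_{L_2}^2+\|f_\circ\|_\H^2$, and put $u=f-f_\circ$. Then $\|u\|_{L_2}^2=\sum_i\Bias_i(f,\tau_i/n)$, and $f_\circ=nz$ with $z=\E[u(x)\phi_x]$. Let $\tilde f$ be the fit to $l\in\{n-1,n\}$ noiseless values of $f$. We claim that
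\begin{equation}\label{eq:noiseless}
(1-\sqrt\beta/2)\|u\|_{L_2}\le\left(\E\|f-\tilde f\|_{L_2}^2\right)^{1/2}\le(1+\beta)(1+\sqrt\beta/2)\|u\|_{L_2}.
\end{equation}
Add an independent point $x_0$. Let $\tilde f^+$ be the fit to all $l+1$ points, and let $M^+=M_l+\phi_{x_0}\otimes\phi_{x_0}$. Then
\[
e:=\tilde f^+-f_\circ=(M^++I)^{-1}Z,\qquad Z=\sum_{j=0}^lu(x_j)\phi_{x_j}-nz.
\]
By independence,
\[
\E\|Z\|_\H^2=(l+1)\left(\E\|u(x)\phi_x\|_\H^2-\|z\|_\H^2\right)+(l+1-n)^2\|z\|_\H^2\le(l+1)\beta\|u\|_{L_2}^2.
\]
Exchangeability and $M^+(M^++I)^{-2}\preceq I/4$ give
\[
\E\,e(x_0)^2=\frac{\E\ip e{M^+e}_\H}{l+1}\le\frac\beta4\|u\|_{L_2}^2.
\]
The rank-one update formula gives $f(x_0)-\tilde f(x_0)=(1+t)(u(x_0)-e(x_0))$, where $t=\ip{\phi_{x_0}}{(M_l+I)^{-1}\phi_{x_0}}_\H\in[0,\beta]$. The triangle inequality now proves \eqref{eq:noiseless}.

\medskip\noindent
\textbf{Noise.} The expected error is the noiseless error for $f^*$ plus
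\begin{equation}\label{eq:noise}
\sum_j\E\left[\eta_j^2\,\|(M_n+I)^{-1}\phi_{x_j}\|_{L_2}^2\right]\le n\sigma^2\,\E\|(M_n+I)^{-1}\phi_{x_n}\|_{L_2}^2,
\end{equation}
with equality if the noise variance is $\sigma^2$. We have $(M_n+I)^{-1}\phi_{x_n}=(1+t')^{-1}(M_{n-1}+I)^{-1}\phi_{x_n}$ for some $t'\in[0,\beta]$. The vector $(M_{n-1}+I)^{-1}\phi_{x_n}$ is $f-\tilde f$ for $f=\phi_{x_n}$ and $l=n-1$. Apply \eqref{eq:noiseless} conditionally on $x_n$. Here $u=(n\Sigma+I)^{-1}\phi_{x_n}$, so
\[
n\sigma^2\,\E\|u\|_{L_2}^2=\eps\Tr(n\Sigma)^2(n\Sigma+I)^{-2}=\eps\sum_i\Var_i(\tau_i/n).
\]
This gives the upper bound. It also gives the lower bound, with factor $(1-\sqrt\beta/2)^2/(1+\beta)^2\ge1/16$. \qed

\subsection{Proof of Proposition \ref{prop:old}}

The variable $v^i_j(x)^2\mathbf 1_{C_i}(x)/\lambda^i_j$ has mean one. H\"older's inequality gives $1\le a_1^{1/2}p_i^{1-1/(2k)}\le a_1^{1/2}p_i^{3/4}$. Hence $p_i\ge a_1^{-2/3}$ whenever $\Sigma_i\neq0$.

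Next, $\Sigma_i\preceq\Sigma$ implies
\begin{equation}\label{eq:subadd}
S(\lambda)=\sum_i\Tr\Sigma_i(\Sigma+\lambda)^{-1}\le\sum_iS_i(\lambda).
\end{equation}
So $g(\lambda)\ge S(\lambda\max_ip_i)/S(\lambda)$. Finally, $S(\lambda)\asymp\lambda^{-1/v}$ for $\lambda\le1$. \qed

\subsection{Proof of Theorem \ref{thm:general}}

Write $\mathcal B_\eps(Q)$ for the objective in \eqref{eq:gamma}. The set $\mathcal Q$ is weak-$*$ compact in the trace class. Since $J_i$ is a Hilbert--Schmidt limit of finite-rank operators, $Q\mapsto T_i^Q$ is continuous from $\mathcal Q$ to the trace norm. Hence $\mathcal B_\eps$ is continuous and attains its maximum.

\medskip\noindent
\textbf{Upper bound.} Put $\bar\eps=a\eps$, let $Q$ maximize $\mathcal B_{\bar\eps}$, and let $\|f^*\|_\H\le R$. Since $f^*\otimes f^*\in\mathcal Q$, the derivative of $\mathcal B_{\bar\eps}$ at $Q$ in the direction $f^*\otimes f^*-Q$ is nonpositive. This says that
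\[
\sum_i\|\bar\eps(T_i^Q+\bar\eps)^{-1}J_if^*\|^2\le\bar\eps^{\,2}\sum_i\Tr T_i^Q(T_i^Q+\bar\eps)^{-2}.
\]
Adding $\bar\eps\sum_i\Tr(T_i^Q)^2(T_i^Q+\bar\eps)^{-2}$ to both sides shows that $\mathcal R\le\mathcal B_{\bar\eps}(Q)\le a\Gamma_C$. Also $K_Q(x,x)\le\kappa^2R^2\le\tau_i$. Lemma \ref{lem:decomp} with $\beta=1$ gives the bound $9a\Gamma_C$.

\medskip\noindent
\textbf{Lower bound.} Take a finite-rank $Q=\sum_{l\le L}w_l\,e_l\otimes e_l\in\mathcal Q$, with the $e_l$ orthonormal. Let $f^*=\sum_l\theta_l\sqrt{w_l}\,e_l$, where the $\theta_l$ are independent with density $\cos^2(\pi\theta/2)$ on $[-1,1]$. Then $\|f^*\|_\H\le R$, and the prior has Fisher information $\pi^2I$.

Let $G_i$ be the Gram matrix of the functions $\sqrt{w_l}\,e_l$ in $L_2(C_i,P)$. It has the same nonzero eigenvalues as $T_i^Q$. The data available to cell $i$ have Fisher information $G_i/\eps$ about $\theta$. The matrix van Trees inequality \cite{vantrees,gill} bounds the Bayes error matrix from below by the inverse of the sum of these two informations. Thus any estimate based on those data satisfies
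\[
\E(\hat\theta-\theta)(\hat\theta-\theta)^\top\succeq(G_i/\eps+\pi^2I)^{-1}.
\]
Projecting a cellwise estimator onto the span of the $e_l$ in $L_2(C_i,P)$ can only reduce its error on $C_i$, which then has the form $(\hat\theta-\theta)^\top G_i(\hat\theta-\theta)$. Its Bayes risk is therefore at least
\[
\eps\sum_i\Tr G_i(G_i+\pi^2\eps)^{-1}\ge\pi^{-2}\mathcal B_\eps(Q).
\]
Finite-rank operators are dense in $\mathcal Q$, so $\M_C\ge\pi^{-2}\Gamma_C$.

\medskip\noindent
\textbf{A dual bound.} Let $T\succeq0$ be of trace class and $W_0=T(T+\eps)^{-1}$. For self-adjoint Hilbert--Schmidt $W$,
\[
\Tr(I-W)T(I-W)+\eps\Tr W^2=\eps\Tr W_0+\Tr(W-W_0)(T+\eps)(W-W_0)\ge\eps\Tr W_0.
\]
Apply this to each $T_i^Q$, sum, and expand $Q$ in its eigenbasis. For any such operators $W_i$ we get
\begin{equation}\label{eq:dual}
\Gamma_C\le R^2\sup_{\|f\|_\H\le1}\sum_i\|(I-W_i)J_if\|^2+\eps\sum_i\Tr W_i^2.
\end{equation}
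The choice $W_i=T_i(T_i+\lambda p_i)^{-1}$, with $T_i=J_iJ_i^*$, has $\|(I-W_i)J_i\|^2\le\lambda p_i/4$ and $\Tr W_i^2\le S_i(\lambda p_i)$. This proves \eqref{eq:recover}. \qed

\subsection{Proof of Proposition \ref{prop:nogo}}

Let $P$ be uniform on $\{-1,1\}^{\mathbb N}$, with coordinate functions $z_j$, and let $K(x,x')=\sum_jj^{-v}z_j(x)z_j(x')$. Put $L=\lfloor(n/m)^{1/(v+1)}\rfloor$ and $z=(z_1,\dots,z_L)$. The kernel $L^{-v-1}z(x)^\top z(x')$ is $K_Q$ for an operator with $\Tr Q=L^{-v-1}\sum_{j\le L}j^v\le1$.

Fix a cell. Let $\Pi$ project onto the eigenvectors of $\E[zz^\top\mid C_i]$ with eigenvalue above $1/2$, and let $l=\rank\Pi$. That matrix has trace $L$, so $\E[|\Pi z|^2\mid C_i]\ge L/2$. For an independent standard Gaussian vector $Y$,
\[
\E e^{|\Pi z|^2/4}=\E e^{z^\top\Pi Y/\sqrt2}\le\E e^{|\Pi Y|^2/4}=2^{l/2}.
\]
Jensen's inequality on $C_i$ gives $e^{L/8}\le m2^{l/2}$. As $\log m=o(L)$, we get $l\gtrsim L$. So $T_i^Q$ has $\gtrsim L$ eigenvalues of size at least $L^{-v-1}/(2m)\ge\eps/2$. Hence $\Gamma_C\gtrsim mL/n$, and Theorem \ref{thm:general} applies. \qed

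\subsection{Proof of Proposition \ref{prop:regular}}

Let $B$ be a cube of side $r$, and $3B$ its concentric triple. For convex cells, take $r_i$ to be the sup-norm diameter. If $C_i$ meets $B$ and $r_i\ge r$, shrink $C_i$ by the factor $r/r_i$ towards a common point. This gives a subset of $C_i\cap3B$ of volume $\gtrsim r^d$, so there are $O(1)$ such cells. For Voronoi cells with separation $r'$, take $r_i=\min\{1,2r'\}$. If $r\le r_i$, the generators of the cells meeting $B$ lie in a cube of side $4r'$, so again there are $O(1)$ of them.

For the last claim, let $\Psi:[0,1]\to[0,1]^d$ be the Hilbert curve. It is onto, preserves Lebesgue measure, and satisfies $|\Psi(t)-\Psi(t')|_\infty\le L_d|t-t'|^{1/d}$. The map $t(x)=\min\Psi^{-1}(x)$ is Borel and injective, so its law is atomless. Cut $[0,1]$ into intervals $I_i$ of probability $1/m$ under this law. Set $C_i=\{x\in\X:t(x)\in I_i\}$ and $r_i=\min\{1,L_d|I_i|^{1/d}\}$.

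If $C_i$ meets $B$ and $r_i\ge r$, then $I_i$ has a subinterval of length $(r/L_d)^d$ that $\Psi$ maps into $3B$. Since $\Psi^{-1}(3B)$ has measure at most $(3r)^d$, we may take $\Delta=(3L_d)^d$. \qed

\subsection{Wavelet Notation}

Put $\nu=s-d/2>0$. Fix a compactly supported orthonormal wavelet basis of $L_2(\real^d)$ of class $C^{q+2}$, with multiresolution spaces $V_j$, $j\ge0$. Assign level $\ell=0$ to the scaling functions of $V_0$, and level $j+1$ to the wavelets of scale $2^{-j}$. Then $V_j$ is spanned by the elements of level at most $j$. Let $\psi_\gamma$ denote the basis elements multiplied by $2^{-s\ell(\gamma)}$. We use the following standard facts \cite{meyer}.
\begin{itemize}
\item Every $f\in\H$ has an expansion $f=\sum_\gamma\theta_\gamma\psi_\gamma$, and $\|f\|_\H^2\asymp\sum_\gamma\theta_\gamma^2$.
\item An element of level $\ell$ is supported in a cube of side $O(2^{-\ell})$, and satisfies $|\partial^\alpha\psi_\gamma|\lesssim2^{\ell(|\alpha|-\nu)}$ for $|\alpha|\le q+1$. A cube of side $O(2^{-\ell})$ meets $O(1)$ supports of level $\ell$.
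\item $V_j$ is also spanned by the translates of a compactly supported scaling function at scale $2^{-j}$. Its restriction to a cube of side $2^{-j}$ thus has dimension at most a constant $D$.
\end{itemize}
For the Fourier norm $\|w\|_{H^s}^2=(2\pi)^{-d}\int|\hat w|^2(1+|\omega|^2)^s$, a change of variables gives
\begin{equation}\label{eq:scale}
\|w(\cdot/t)\|_{H^s}\le t^{-\nu}\|w\|_{H^s}\qquad(0<t\le1).
\end{equation}
We also fix a smooth $\chi$ that is supported in $[-1,1]^d$ and equals $1$ on $[-1/2,1/2]^d$.

Define $j_i\ge0$ by $2^{-j_i-1}<r_i\le2^{-j_i}$. Let $F_i$ be the coordinate projection onto those $\psi_\gamma$ that have $\ell(\gamma)>j_i$ and whose support meets $C_i$. If $F_i$ retains $\psi_\gamma$, then $r_i\ge2^{-\ell(\gamma)}$. The support of $\psi_\gamma$ is covered by $O(1)$ cubes of side $2^{-\ell(\gamma)}$, so $O(\Delta)$ cells retain it. On $C_i$, the function $(I-F_i)f$ agrees with an element of $V_{j_i}$. In wavelet coordinates, therefore,
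\begin{equation}\label{eq:local}
\sum_iF_i\preceq O(\Delta)\,I,\qquad\rank J_i(I-F_i)\le D.
\end{equation}

\subsection{Proof of Lemma \ref{lem:spectra}}

An equivalent norm on $\H$ changes all eigenvalues of $\Sigma$ and $\Sigma_i$ by bounded factors. After rescaling $\lambda$ by a constant, we may thus assume that the $\psi_\gamma$ are orthonormal in $\H$.

\medskip\noindent
\textbf{Effective dimensions.} Let $A_i=\Sigma_i(\Sigma_i+\lambda)^{-1}$ and $A=\Sigma(\Sigma+\lambda)^{-1}$. Inversion reverses the operator order, so $0\preceq A_i\preceq A\preceq I$. By \eqref{eq:local}, $A_i(I-F_i)$ has rank at most $D$. Hence
\[
S_i(\lambda)=\Tr F_iA_iF_i+\Tr(I-F_i)A_i(I-F_i)\le\Tr(AF_i)+D.
\]
Summing with \eqref{eq:local} gives $\sum_iS_i(\lambda)\lesssim\Delta S(\lambda)+m$.

Now split $\Tr A$ at level $j$. The restriction of $V_j$ to $[0,1]^d$ has dimension $O(2^{jd})$, so
\[
S(\lambda)\lesssim2^{jd}+\lambda^{-1}\sum_{\ell(\gamma)>j}\int\psi_\gamma^2\,dP\lesssim2^{jd}+\lambda^{-1}2^{-2j\nu}.
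\]
Taking the least $j\ge0$ with $2^{-2sj}\le\lambda$ gives $S(\lambda)\lesssim1+\lambda^{-d/(2s)}$.

\medskip\noindent
\textbf{Projections.} Redefine $A_i$ and $A$ with $3\lambda$ in place of $\lambda$. Let $\Pi$ project onto the $N(\lambda)$ leading eigenvectors of $\Sigma$. Then $A_i\preceq A\preceq I/4+\Pi$. So $F_iA_iF_i$ has at most $4\Tr(\Pi F_i)$ eigenvalues above $1/2$. The difference
\[
A_i-F_iA_iF_i=(I-F_i)A_i+F_iA_i(I-F_i)
\]
has rank at most $2D$. Hence $A_i$ has at most $4\Tr(\Pi F_i)+2D$ eigenvalues above $1/2$. Equivalently, $T_i$ has at most that many eigenvalues above $3\lambda$.

Let $W_i$ project onto the span of these eigenfunctions of $T_i$ and the range of $J_i(I-F_i)$. Then
\[
\rank W_i\le4\Tr(\Pi F_i)+3D,\qquad
\|(I-W_i)J_if\|^2=\|(I-W_i)J_iF_if\|^2\le3\lambda\|F_if\|_\H^2.
\]
Sum over $i\in\mathcal I$ and use \eqref{eq:local}. \qed

\subsection{Proof of Theorem \ref{thm:sobolev}}

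\textbf{Lower bound.} Applying \eqref{eq:subadd} to $K_Q$ gives $\Gamma_C\ge\Gamma$. Fix $f\in\H$ equal to $1$ on $[0,1]^d$. For $Q=R^2f\otimes f/\|f\|_\H^2$, the operator $T_i^Q$ has rank at most one and trace $R^2p_i/\|f\|_\H^2$. So $\Gamma_C\gtrsim\Lambda$.

\medskip\noindent
\textbf{Upper bound.} In \eqref{eq:dual}, use the projections of Lemma \ref{lem:spectra} on $\mathcal I=\{i:R^2p_i\ge\eps\}$. Elsewhere use $W_i=0$ and $\|J_i\|^2\le\kappa^2p_i$. For every $\lambda>0$ this gives
\[
\Gamma_C\lesssim\Delta\left(R^2\lambda+\eps N(\lambda)\right)+\Lambda.
\]
It remains to make the bracket $O(\Gamma)$. Spreading the trace of $Q$ evenly over the first $j$ eigenvectors of $\Sigma$ shows that
\begin{equation}\label{eq:gammalow}
\Gamma\ge\tfrac12\min\{R^2\lambda_j,\ j\eps\}\qquad\text{for all }j.
\end{equation}
If $R^2\lambda_1<\eps$, take $\lambda=\lambda_1$; the bracket is at most $2\Gamma$. Otherwise let $j$ be the largest index with $R^2\lambda_j\ge j\eps$, and take $\lambda=(j+1)\eps/R^2$. Then $N(\lambda)\le j$, and the bracket is at most $(2j+1)\eps\le6\Gamma$. The statement about $\M_C$ follows from Theorem \ref{thm:general}. \qed

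\subsection{Proof of Lemma \ref{lem:norms}}

Write $f=\sum_\gamma\theta_\gamma\psi_\gamma$ and $u_i=\sum_{\ell(\gamma)\le j_i}\theta_\gamma\psi_\gamma$. Let $\pi_i$ be the Taylor polynomial of $u_i$ of degree $q$ at $c_i$, and put
\[
f_i=F_if+e_i,\qquad e_i(x)=\chi\left(\frac{x-c_i}{r_i}\right)(u_i-\pi_i)(x).
\]
Then $f=f_i+\pi_i$ on $C_i$. By \eqref{eq:local}, $\sum_i\|F_if\|_\H^2\lesssim\Delta\|f\|_\H^2$.

Let $B_i=c_i+[-r_i,r_i]^d$. Write $\gamma\sim i$ if $\ell(\gamma)\le j_i$ and the support of $\psi_\gamma$ meets $B_i$. There are $O(1)$ such indices per level. Put $t=q+1-s>0$. By Taylor's theorem, $e_i(c_i+r_i\,\cdot)$ has $C^{q+1}$ norm $\lesssim r_i^{q+1}\sup_{B_i}|\nabla^{q+1}u_i|$, and it is supported in $[-1,1]^d$. So \eqref{eq:scale} gives
\[
\|e_i\|_\H\lesssim r_i^{q+1-\nu}\sup_{B_i}|\nabla^{q+1}u_i|\lesssim\sum_{\gamma\sim i}2^{-(j_i-\ell(\gamma))(d/2+t)}|\theta_\gamma|.
\]
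By Cauchy--Schwarz, $\|e_i\|_\H^2\lesssim\sum_{\gamma\sim i}2^{-(j_i-\ell(\gamma))(d+t)}\theta_\gamma^2$.

Fix $\gamma$ and $l\ge0$. The cells with $\gamma\sim i$ and $j_i=\ell(\gamma)+l$ lie in a cube of side $O(2^{-\ell(\gamma)})$. Covering it by cubes of side $2^{-\ell(\gamma)-l-1}$ shows that there are $O(\Delta2^{ld})$ of them. Hence
\[
\sum_i\|e_i\|_\H^2\lesssim\Delta\sum_\gamma\theta_\gamma^2\sum_{l\ge0}2^{-lt}\lesssim\Delta\|f\|_\H^2.
\]

The function $u_i$ is the $L_2(\real^d)$ projection of $f$ onto $V_{j_i}$. Expanding it in scaling functions gives $\|\partial^\alpha u_i\|_\infty\lesssim2^{j_i|\alpha|}\|f\|_\infty$, which is the second claim.

On a grid, all $j_i$ equal one $j$ with $2^{jd}\asymp m$, and all $u_i$ equal one $u\in V_j$. On each dyadic cube $B$ of side $2^{-j}$, rescaling and the equivalence of norms in finite dimension give $\sup_B|\partial^\alpha u|^2\lesssim2^{jd}\int_B|\partial^\alpha u|^2$. Each such cube contains $O(1)$ centers. Since $|\alpha|\le s$,
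\[
\sum_i|\partial^\alpha\pi_i(c_i)|^2\lesssim m\|\partial^\alpha u\|_{L_2(\real^d)}^2\lesssim m\|u\|_\H^2\lesssim m\|f\|_\H^2.
\]
This is the last claim. \qed

\subsection{Proof of Theorem \ref{thm:oracle}}

Lemma \ref{lem:decomp} applies with $\beta=1+(1+d)^q$. The polynomial kernel has rank $O(1)$. By interlacing, $\Var_i(\lambda)\le S_i(\lambda)+O(1)$, where $S_i$ refers to $K$. So Lemma \ref{lem:spectra} gives $\sum_i\Var_i(\lambda)\lesssim\Delta S(\lambda)+m$.

The bias is the squared error of the population ridge minimizer. Comparing that minimizer with the function $f_i+\pi_i$ of Lemma \ref{lem:norms} gives
\[
\Bias_i(f^*,\lambda)\le\|f^*-f\|_{L_2(C_i,P)}^2+\lambda\|f_i+\pi_i\|_{\H_i}^2.
\]
As $K_i$ is a sum of two kernels,
\[
\|f_i+\pi_i\|_{\H_i}^2\lesssim\|f_i\|_\H^2+\frac1{n\lambda}\sum_{|\alpha|\le q}r_i^{2|\alpha|}|\partial^\alpha\pi_i(c_i)|^2\lesssim\|f_i\|_\H^2+\frac{\|f\|_\infty^2}{n\lambda}.
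\]
Summing over $i$ completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:boundary}}

Translate the closed cell to $B=[-r/2,r/2]^d$. Here $\|\cdot\|_\H$ is the Fourier norm and $2\nu=2k+1$. The kernel is the sum of a smooth function and $|x|^{2k+1}$ times a smooth function, and it decays exponentially with its derivatives. So its weak derivatives of order at most $2k+1$ are bounded.

Let $f$ be the monomial in question, cut off smoothly outside $[-1,1]^d$. For $0<\rho\le1$, let $\Pi_\rho$ be the projection in $\H$ onto the orthogonal complement of the functions vanishing on $\rho B$. Let $\mu$ be the spectral measure of $\Pi_1f$ for $\Sigma_i$. Define
\begin{equation}\label{eq:phi}
\Phi(\lambda)=\int\frac\lambda{t+\lambda}\,d\mu(t)=\min_{w\in L_2(B,P)}\left\{\|\Pi_1f-J_i^*w\|_\H^2+\lambda\|w\|_{L_2(B,P)}^2\right\}.
\end{equation}
We have $\Bias_i(f,\lambda)=\int\lambda^2t(t+\lambda)^{-2}d\mu(t)$. Comparing integrands shows that, for $0<c<1$,
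\begin{equation}\label{eq:tauber}
c\lambda\left(\Phi(\lambda)-\Phi(c\lambda)\right)\le\Bias_i(f,\lambda)\le\lambda\Phi(\lambda).
\end{equation}
For $h\le r/3$ we show that $\Phi(h^{2s})\lesssim h$ for each monomial, and that $\Phi(h^{2s})\gtrsim h$ for $x_1^{k+1}$. The lemma then follows from \eqref{eq:tauber} with a small constant $c$.

For a distribution $\xi$, put $\|\xi\|_*=\|K*\xi\|_\H$. This is its $H^{-s}$ norm, and $\ip\xi u=\ip{K*\xi}u_\H$. Let $E$ be the space of $\xi\in H^{-s}$ that annihilate all $u\in\H$ vanishing on $B$. It contains $L_2(B)$. For $\xi\in E$ and smooth $u$, the pairing $\ip\xi u$ is defined by cutting $u$ off, and depends only on $u|_B$. Let $E_0\subset E$ consist of the elements that annihilate polynomials of degree at most $k$. Define $\xi\in E$ by $K*\xi=\Pi_1f$, so that $\|\xi\|_*\lesssim1$. By \eqref{eq:phi} and the lower bound on the density,
\begin{equation}\label{eq:test}
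\Phi(\lambda)\le\|\xi-w\|_*^2+b\lambda\|w\|_{L_2(B)}^2\qquad\text{for all }w\in L_2(B).
\end{equation}

\medskip\noindent
\textbf{Step 1: removing the low moments.} Fix $\varphi\in C_c^\infty((-1/2,1/2)^d)$ with integral one and vanishing moments of orders $1,\dots,k$. Let $\varphi_r=r^{-d}\varphi(\cdot/r)$, and put
\[
\zeta=\sum_{|\alpha|\le k}\frac{(-1)^{|\alpha|}}{\alpha!}\ip\xi{x^\alpha}\,\partial^\alpha\varphi_r,\qquad\xi_0=\xi-\zeta\in E_0.
\]
The coefficients are $O(1)$, so $\|\zeta\|_{L_2}^2\lesssim r^{-d-2k}=r^{1-2s}$.

Let $U=f-K*\zeta$. In a derivative of $K*\partial^\alpha\varphi_r$, place up to $2k+1$ derivatives on $K$ and the rest on $\varphi_r$. This gives $\|\nabla^lU\|_\infty\lesssim r^{k+1-l}$ for $k+1\le l\le q+2$. Let $U_k$ be the Taylor polynomial of $U$ of degree $k$ at the origin. Then
\[
G(x):=\chi(x/r)(U-U_k)(x)=r^{k+1}G_1(x/r),
\]
where $G_1$ is supported in $[-1,1]^d$ and has $C^{q+2}$ norm $O(1)$. By \eqref{eq:scale}, $\|G\|_\H\lesssim r^{k+1-\nu}=\sqrt r$. Since $K*\xi_0=U$ on $B$,
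\begin{equation}\label{eq:euler}
\ip{\xi'}{\xi_0}_*=\ip{\xi'}G\qquad\text{for all }\xi'\in E_0.
\end{equation}
Taking $\xi'=\xi_0$ gives $\|\xi_0\|_*^2\lesssim r$.

\medskip\noindent
\textbf{Step 2: moving $\xi_0$ into the cell.} Let $0<\delta\le r/2$, $\rho=1-\delta/r$ and $z\in[-\delta/2,\delta/2]^d$. The map $x\mapsto\rho x+z$ sends $B$ into $B$. So the distribution $\xi^z$ defined by $\ip{\xi^z}u=\ip{\xi_0}{u(\rho\cdot+z)}$ lies in $E_0$. Its Fourier transform is $e^{-i\omega\cdot z}\hat\xi_0(\rho\omega)$, whence $\|\xi^z\|_*^2\le\rho^{-d}\|\xi_0\|_*^2$.

The function $G_1(\rho\cdot+z/r)-G_1$ is supported in a fixed cube and has $C^{q+1}$ norm $O(\delta/r)$. Thus $\|G(\rho\cdot+z)-G\|_\H\lesssim\delta/\sqrt r$. By \eqref{eq:euler},
\begin{equation}\label{eq:move}
\|\xi^z-\xi_0\|_*^2=\|\xi^z\|_*^2-\|\xi_0\|_*^2-2\ip{\xi_0}{G(\rho\cdot+z)-G}\lesssim\delta.
\end{equation}

\medskip\noindent
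\textbf{Step 3: smoothing.} Applying \eqref{eq:move} at $z$ and at $0$ gives $\|\xi^z-\xi^0\|_*^2\lesssim\delta$. Average this over $z$. The average of $|e^{-i\omega\cdot z}-1|^2$ is bounded below for $|\omega|\ge1/\delta$, and $\rho\in[1/2,1]$. Hence
\[
\int_{|\omega|\ge L}|\hat\xi_0|^2(1+|\omega|^2)^{-s}\,d\omega\lesssim1/L
\]
for every $L=1/\delta\ge2/r$. For smaller $L$ the same holds because $\|\xi_0\|_*^2\lesssim r$. Summing over dyadic shells, and using $2s>1$, gives
\begin{equation}\label{eq:shell}
\int_{|\omega|\le L}|\hat\xi_0|^2\,d\omega\lesssim L^{2s-1}\qquad(L\ge1).
\end{equation}

Now take $\delta=h$. Let $\vartheta$ be a smooth probability density supported in $[-1/2,1/2]^d$, and let $w=\int\xi^z\,h^{-d}\vartheta(z/h)\,dz$. This is a smooth function supported in $B$. By \eqref{eq:move}, $\|w-\xi_0\|_*^2\lesssim h$. Also $\hat w(\omega)=\hat\xi_0(\rho\omega)\hat\vartheta(h\omega)$, so \eqref{eq:shell} and the rapid decay of $\hat\vartheta$ give $\|w\|_{L_2}^2\lesssim h^{1-2s}$. Using $\zeta+w$ in \eqref{eq:test},
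\[
\Phi(h^{2s})\lesssim h+h^{2s}\left(r^{1-2s}+h^{1-2s}\right)\lesssim h.
\]

\medskip\noindent
\textbf{Step 4: the lower bound.} Let $f=x_1^{k+1}$ on $B$. The element $\xi'=\partial_1^{k+1}\varphi_r$ of $E$ satisfies $|\ip{\xi'}f|=(k+1)!$ and
\[
\|\xi'\|_*^2\lesssim\int|\omega|^{1-d}|\hat\varphi(r\omega)|^2\,d\omega\lesssim1/r.
\]
Hence $\|\Pi_1f\|_\H^2\gtrsim r$.

Put $\rho=1-h/r$. The function $\rho^{k+1}(\Pi_1f)(\cdot/\rho)$ equals $f$ on $\rho B$, and $\Pi_\rho f$ has the least norm among such functions. So \eqref{eq:scale} gives $\|\Pi_\rho f\|_\H^2\le\rho\|\Pi_1f\|_\H^2$. The function $u=(\Pi_1-\Pi_\rho)f$ vanishes on $\rho B$, and
\[
\ip{\Pi_1f}u_\H=\|u\|_\H^2\ge(1-\rho)\|\Pi_1f\|_\H^2\gtrsim h.
\]

Next, $\|u\|_{L_2(B)}\lesssim h^s\|u\|_\H$. To see this, take $\vartheta'\in C_c^\infty((1/2,1)^d)$ with integral one and vanishing moments of orders $1,\dots,q$. Since $h\le r/3$, the convolution of $u$ with $h^{-d}\vartheta'(\cdot/h)$ vanishes on $[0,r/2]^d$. Since $|1-\hat\vartheta'(h\omega)|\lesssim(h|\omega|)^s$, Plancherel's theorem gives the bound on that orthant of $B$. The other orthants follow by reflection.

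With $\lambda=h^{2s}$, we thus have $\ip u{(\Sigma_i+\lambda)u}_\H\lesssim\lambda\|u\|_\H^2$. By Cauchy--Schwarz,
\[
\|u\|_\H^4=\ip{\Pi_1f}u_\H^2\le\Phi(\lambda)\,\lambda^{-1}\ip u{(\Sigma_i+\lambda)u}_\H\lesssim\Phi(\lambda)\|u\|_\H^2.
\]
Therefore $\Phi(h^{2s})\gtrsim h$. \qed

\subsection{Proof of Theorem \ref{thm:plain}}

\textbf{Population terms.} Let
\[
B(t)=\sup_{\|f\|_\H\le R}\sum_i\Bias_i(f,t),\qquad V(t)=\sum_i\Var_i(t).
\]
The function $B$ is nondecreasing. We claim that, for a small constant $c_0$ and $h\le c_0r$,
\begin{equation}\label{eq:BV}
mh^{2s+1}\lesssim B(h^{2s})\lesssim h^{2s}+mh^{2s+1},\qquad V(h^{2s})\asymp h^{-d}.
\end{equation}

Note that $\Bias_i(\cdot,t)^{1/2}$ is a seminorm, and that $\Bias_i(u,t)\le t\|u\|_\H^2/4$. Lemmas \ref{lem:norms} and \ref{lem:boundary} therefore give
\[
\sum_i\Bias_i(f,h^{2s})\lesssim h^{2s}\sum_i\|f_i\|_\H^2+h^{2s+1}\sum_{i,\alpha}|\partial^\alpha\pi_i(c_i)|^2\lesssim(h^{2s}+mh^{2s+1})\|f\|_\H^2.
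\]
For the lower bound, fix $u_0,\dots,u_{k+1}\in\H$ with $u_l=x_1^l$ on $[0,1]^d$. Each $(x_1-c_{i,1})^{k+1}$ is a combination of them with bounded coefficients. So Lemma \ref{lem:boundary} gives $\sum_l\sum_i\Bias_i(u_l,h^{2s})\gtrsim mh^{2s+1}$, and a multiple of one $u_l$ proves the claim.

The upper bound on $V$ follows from Lemma \ref{lem:spectra}. Conversely, each cell contains the supports of $\gtrsim(r/h)^d$ wavelets of one scale comparable to $h$. On their span, $\|u\|_{L_2(P)}^2\gtrsim h^{2s}\|u\|_\H^2$. So $T_i$ has that many eigenvalues $\gtrsim h^{2s}$, which proves \eqref{eq:BV}.

With a single cell, the same argument gives $\lambda_j\gtrsim j^{-2s/d}$. By \eqref{eq:gammalow} and Theorems \ref{thm:general} and \ref{thm:sobolev},
\begin{equation}\label{eq:floor}
\M_C\gtrsim n^{-2s/(2s+d)}+\min\{1,m/n\}.
\end{equation}

\medskip\noindent
\textbf{Random cell counts.} Put $t=\lambda/m$, and let $\mathcal E(t)$ be the worst-case expected error. Given $n_i\ge1$, the sample in $C_i$ is i.i.d.\ from $P(\cdot\mid C_i)$, whose integral operator is $T_i/p_i$. Apply Lemma \ref{lem:decomp} to this one-cell problem, with $\beta=\kappa^2/(n_i\lambda)$. It compares the conditional expected error in $L_2(C_i,P)$ with
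\[
\Bias_i(f^*,p_i\lambda)+\frac{\sigma^2p_i}{n_i}\Var_i(p_i\lambda).
\]
Since $p_i\lambda/t\in[1/b,b]$, replacing $p_i\lambda$ by $t$ changes both terms by a factor of at most $b^2$.

The event $n_i\in[np_i/2,2np_i]$ fails with probability at most $2e^{-np_i/8}$, and $np_i\gtrsim n^{1-d/(2s)}$. On this event $\beta\le t_0/t$, where $t_0=2b\kappa^2/n$. Off it, the bound $n_i\lambda\|\fhat_i\|_\H^2\le\sum_{x_j\in C_i}y_j^2$ shows that the conditional expected error is $O(p_i(1+1/\lambda))$. For large $n$ we obtain
\begin{align}
\mathcal E(t)&\lesssim B(t)+V(t)/n+1/n&&\text{if }t\gtrsim1/n,\label{eq:up}\\
\mathcal E(t)&\gtrsim B(t)+V(t)/n&&\text{if }t\ge t_0,\label{eq:low1}\\
\mathcal E(t)&\gtrsim V(t_0)/n&&\text{if }t<t_0.\label{eq:low2}
\end{align}
For \eqref{eq:low2}, take $f^*=0$. Given the covariates, the expected error on $C_i$ is $\sigma^2\Tr\Sigma_iM(M+n_i\lambda)^{-2}$, where $M=\sum_{x_j\in C_i}\phi_{x_j}\otimes\phi_{x_j}$. This is nonincreasing in $\lambda$, so it is at least its value at $t=t_0$.

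\medskip\noindent
\textbf{Upper bound.} Take $t=h^{2s}$ with
\[
h=c_0\min\left\{n^{-1/(2s+d)},\ (mn)^{-1/(2s+d+1)},\ r\right\}.
\]
Since $m\le n^{d/(2s)}$, we have $t\gtrsim1/n$. Then \eqref{eq:BV} and \eqref{eq:up} give the stated rate.

\medskip\noindent
\textbf{Lower bound.} The first and third terms of the maximum come from \eqref{eq:floor}. For the second, put $h=\min\{\max(t,t_0)^{1/(2s)},\,c_0r\}$. We always have $\mathcal E(t)\gtrsim h^{-d}/n$. This follows from \eqref{eq:floor} if $h=c_0r$, and otherwise from \eqref{eq:BV} with \eqref{eq:low1} or \eqref{eq:low2}.

If $t<t_0$, then $h^{-d}\gtrsim n^{d/(2s)}\ge(mn)^{d/(2s+d+1)}$, as required. If $t\ge t_0$, then $h^{2s}\le t$, so \eqref{eq:low1}, the monotonicity of $B$ and \eqref{eq:BV} give
\[
\mathcal E(t)\gtrsim mh^{2s+1}+\frac{h^{-d}}n\gtrsim\frac{(mn)^{d/(2s+d+1)}}n.
\]
This proves the rate. It is of order $n^{-2s/(2s+d)}$ exactly when $m=O(n^{1/(2s+d)})$. For $m>n^{d/(2s)}$, the minimax rate is ruled out by \eqref{eq:floor}. \qed

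\end{document}
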